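\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{\textsc{Theorem}}
\newtheorem{prop}[thm]{\textsc{Proposition}}
\newtheorem{lem}[thm]{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{\textsc{Remark}}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\aset}{\mathcal{A}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\trn}{\mathrm{T}}
\newcommand{\wx}{\widetilde{x}}
\newcommand{\wy}{\widetilde{y}}
\newcommand{\err}{\epsilon}

\title{A Short Proof of the Regret Bound for\\ Adversarial RKHS Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial RKHS bandit problem, a learner competes with the best fixed arm while the reward function moves arbitrarily in a ball of a reproducing kernel Hilbert space.
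Takemori and Sato proved that their algorithm APG-EXP3 has expected regret $\widetilde O(\sqrt{TD\log|\aset|})$, where $D$ is the number of points chosen by the $P$-greedy algorithm.
We give a short, self-contained proof of this theorem, which also allows a coarser approximation.
Its longest step, shared by the earlier proofs, is to keep the reward estimates bounded by means of an exploration distribution.
We then show that the regret bound does not depend on this step.
If the exponential in the update is replaced by a quadratic polynomial, the bound follows in a few lines from $(1+a)^2\ge 1+2a$, with no optimal design, no forced exploration and no bound on the estimates.
\end{abstract}

\section{Introduction}
In the RKHS bandit problem, a learner repeatedly picks an arm from a set $\aset$ and observes, at that arm only, a reward function from a reproducing kernel Hilbert space (RKHS).
In the adversarial version, due to Chatterji et al.\ \cite{CPB}, the function may change in every round.
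Takemori and Sato \cite{TS} gave the first algorithm that allows all functions of bounded norm.
Their algorithm, APG-EXP3, runs the $P$-greedy algorithm with tolerance $\alpha/T^q$ to obtain $D_{q,\alpha}(T)$ features, and applies EXP3 to these features.
Their main theorem \cite[Theorem 17]{TS} states that, for $q=1$, $\alpha=\log|\aset|$ and a suitable learning rate and exploration distribution,
\begin{equation}\label{eq:ts}
  \E[R(T)]=\widetilde O\Bigl(\sqrt{T\,D_{1,\alpha}(T)\log|\aset|}\Bigr).
\end{equation}
This paper concerns the proof of \eqref{eq:ts}. We do not treat the results of \cite{TS} on the stochastic problem.

The known arguments are long for two reasons.
First, the proof in \cite{TS} splits the regret into several sums and estimates them through six lemmas.
Second, exponential weights are analysed through a Taylor bound that requires bounded reward estimates.
One must therefore construct an exploration distribution, mix it into the sampling distribution, deduce a bound on the estimates, and account for the cost of mixing.
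The recent nearly optimal results \cite{Iwa,ZQSJ} also go through these four steps.

For the first point, we apply the reproducing property of the least squares kernel to the kernel itself.
This bounds the bias and the second moment at each arm by a single quantity, and the bounds can be substituted directly into one telescoping inequality.
For the second point, we multiply the weights by $M(z)=1+z+z^2/2+2u$ instead of $e^z$, where $u\ge0$ is known before the arm is drawn.
Since $M(z)M(-z)\ge 1+4u$ for \emph{every} real $z$, both $M$ and $1/M$ are bounded by quadratics on the whole line.
Two moments of the estimate then suffice, and all four steps disappear.

\subsection*{Contributions}
Let $B$ bound the RKHS norms of the rewards, and put $L=\log|\aset|$ and $D=D_{q,L^q}(T)$.
\begin{enumerate}
  \item We prove \eqref{eq:ts} for APG-EXP3 itself, with the parameters of \cite{TS}, in the form $\E[R(T)]\le 8B\sqrt{TDL}$.
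  The proof covers every $q\ge3/4$ (Theorem \ref{thm:exp}).
  \item We prove $\E[R(T)]\le 9B\sqrt{TDL}$ for every $q\ge1/2$ when the same features and estimates are used with the quadratic update and without forced exploration (Theorem \ref{thm:qw}).
  This is the simplest route to the bound \eqref{eq:ts} that we know.
  \item With a ridge term added, the second proof also gives the nearly optimal Mat\'ern rate of \cite{Iwa,ZQSJ} (Appendix \ref{sec:ridge}).
\end{enumerate}
The proofs of the theorems use only elementary linear algebra and scalar inequalities.

\section{Related Work}
We begin with the adversarial RKHS bandit problem.
Chatterji et al.\ \cite{CPB} treated rewards of the form $K(\cdot,x_0)$, and \cite{TS} removed this restriction.
Iwazaki \cite{Iwa} and Zhang et al.\ \cite{ZQSJ} independently replaced $D$ by the maximum information gain and the effective dimension, respectively.
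Both modify EXP3 by a ridge estimator and a bonus.
The former explores by greedy variance reduction, and the latter by a regularized G-optimal design.

Next, we give the sources of the ideas used here.
The telescoping argument is that of EXP3 \cite{ACFS}.
The estimator and the use of a design come from linear bandits \cite{DHK,BCK}; see \cite[Chapter 27]{LS}.
The determinant argument in \S\ref{sec:proof-exp} is the classical proof of one implication of the Kiefer--Wolfowitz theorem \cite{KW}.
The reduction through the $P$-greedy algorithm is due to \cite{TS}.
Bounding a misspecification bias by the Cauchy--Schwarz inequality is known from stochastic bandits \cite{LSW,CKJ}.
Polynomial weight updates appear in the Prod algorithm \cite{CMS}.
The pair of polynomials $1\pm z+z^2/2$ underlies Catoni's mean estimator \cite{Cat}, and robust means of this kind were applied to stochastic kernel bandits in \cite{CKJ}.
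A bonus proportional to the leverage score was used by Zimmert and Lattimore \cite{ZL}, together with Kiefer--Wolfowitz exploration.
Our observation is that putting this bonus inside Catoni's polynomial makes exploration unnecessary. We are not aware of an earlier use of this update.

Finally, forced exploration has been avoided in other settings by other means.
These include implicit exploration for unstructured arms \cite{Neu}, barrier regularizers \cite{AHR,LWZ}, truncated continuous weights \cite{IHSY}, and projections for $m$-sets \cite{BCC}.

\section{Problem Formulation}
The setting is that of \cite{TS}.
Let $K$ be a symmetric, strictly positive definite kernel on $\Omega\subseteq\RR^d$ with $K(x,x)\le1$, and let $\hilb$ be its RKHS.
We write $k_x=K(\cdot,x)$, so that $f(x)=\langle f,k_x\rangle_\hilb$ and $|f(x)|\le\|f\|_\hilb$.
The arm set $\aset\subseteq\Omega$ is finite with at least two elements, since otherwise \eqref{eq:ts} is vacuous or trivial.
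We put $L=\log|\aset|$.

An adversary fixes in advance $f_1,\dots,f_T\in\hilb$ with $\|f_t\|_\hilb\le B$.
In round $t$ the learner draws $x_t$ from a distribution $p_t$ determined by the past, and observes $f_t(x_t)$.
The regret is
\[
  R(T)=\sum_{t=1}^T\bigl(f_t(x_*)-f_t(x_t)\bigr),
\]
where $x_*$ maximizes $\sum_t f_t$ on $\aset$.
The algorithms divide the observed rewards by $B$, so we describe and analyse them for $B=1$.
We write $\E_t$ for expectation given $x_1,\dots,x_{t-1}$, and $p\cdot g=\sum_{x\in\aset}p(x)g(x)$.
All random variables below take finitely many values.

\section{Results from Approximation Theory}
This section collects the two elementary facts about approximation that we need.

\subsection{$P$-greedy Algorithm}\label{sec:greedy}
Fix a tolerance $\err>0$.
Given points $\xi_1,\dots,\xi_m$, where $m\ge0$, let $\Pi_m$ be the orthogonal projection of $\hilb$ onto the span of $k_{\xi_1},\dots,k_{\xi_m}$.
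The power function is $P_m(x)=\|k_x-\Pi_mk_x\|_\hilb$.
The $P$-greedy algorithm \cite{DSW} takes $\xi_{m+1}$ to be a maximizer of $P_m$ on $\aset$, and stops at the first $D\ge1$ with $\max_\aset P_D<\err$.
For $\err=\alpha/T^q$, this number is denoted by $D_{q,\alpha}(T)$.

Let $N_1,\dots,N_D$ be the Gram--Schmidt orthonormalization of $k_{\xi_1},\dots,k_{\xi_D}$.
The feature vector of an arm $x$ is $\wx=(N_1(x),\dots,N_D(x))^\trn$.
We call a function \emph{linear} if it has the form $x\mapsto\langle\theta,\wx\rangle$.
The feature vectors span $\RR^D$: if $\sum_i\theta_iN_i$ vanishes on $\aset$, then it is orthogonal to every $k_{\xi_j}$, so $\theta=0$.

If $\|f\|_\hilb\le1$, then $g=\Pi_Df$ is linear, $|f|\le1$, $|g|\le1$, and for $x\in\aset$
\begin{equation}\label{eq:approx}
  |f(x)-g(x)|=|\langle f-g,\,k_x-\Pi_Dk_x\rangle_\hilb|\le\err\|f-g\|_\hilb\le\err .
\end{equation}

\subsection{Least Squares Kernel}
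For a distribution $p$ on $\aset$, put $Q(p)=\sum_xp(x)\wx\wx^\trn$.
When this matrix is invertible, define
\[
  H_p(x,y)=\wx^\trn Q(p)^{-1}\wy,\qquad h_p(x)=H_p(x,x).
\]
Thus $H_p$ is the reproducing kernel of the linear functions in $L^2(p)$, and $h_p$ is the leverage score.

\begin{lem}\label{lem:moments}
Let $g$ be linear, and suppose $|f|\le1$ and $|f-g|\le\err$ on $\aset$.
Draw $y\sim p$ and put $\phi(x)=f(y)H_p(x,y)$.
Then, for every $x\in\aset$,
\[
  |\E[\phi(x)]-g(x)|\le\err\sqrt{h_p(x)},\qquad
  \E[\phi(x)^2]\le h_p(x).
\]
Moreover, $p\cdot h_p=D$.
\end{lem}
The proof is in \S\ref{sec:proof-moments}.

\section{Misspecified Linear Bandit Problem}\label{sec:miss}
In this section we assume only that the feature vectors span $\RR^D$ and that there are linear functions $g_t$ with
\begin{equation}\label{eq:model}
  |f_t|\le1,\qquad |g_t|\le1,\qquad |f_t-g_t|\le\err\qquad\text{on }\aset .
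\end{equation}
Replacing $f_t$ by $g_t$ gives
\begin{equation}\label{eq:replace}
  \E[R(T)]\le2\err T+\E\sum_{t=1}^T\bigl(g_t(x_*)-p_t\cdot g_t\bigr).
\end{equation}

Fix a learning rate $\eta>0$.
Both algorithms below use the quantities
\[
  z_t(x)=\eta f_t(x_t)H_{p_t}(x,x_t),\qquad h_t=h_{p_t}.
\]
Both start from the uniform distribution $w_1$ and set $w_{t+1}(x)=w_t(x)M_t(x)/(w_t\cdot M_t)$ for a positive multiplier $M_t$.
Taking logarithms in $w_{T+1}(x_*)\le1$ and using $\log s\le s-1$, we get
\begin{equation}\label{eq:tele}
  \sum_{t=1}^T\log M_t(x_*)\le L+\sum_{t=1}^Tw_t\cdot(M_t-1).
\end{equation}
Each regret bound comes from taking expectations in \eqref{eq:tele}. The details are in Appendix \ref{sec:proofs}.

First, EXP3 with exploration distribution $\pi$ and exploration rate $\gamma$ is the choice
\[
  p_t=(1-\gamma)w_t+\gamma\pi,\qquad M_t=e^{z_t}.
\]

\begin{prop}\label{prop:exp}
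There is a distribution $\pi$ with $Q(\pi)$ invertible and $h_\pi\le D$ on $\aset$.
For any such $\pi$ and $\gamma=\eta D<1$, EXP3 satisfies
\[
  \E[R(T)]\le2\err T+\frac{2\err T}{\sqrt\eta}+\frac L\eta+3\eta DT .
\]
\end{prop}

Next, we define the \emph{quadratic weights} algorithm (QW) by
\[
  p_t=w_t,\qquad M_t=1+z_t+\tfrac12z_t^2+2u_t,\qquad u_t=\err^2+\eta^2h_t .
\]
Since $M_t\ge1/2$, each $w_t$ has full support, so $Q(w_t)$ is invertible.

\begin{prop}\label{prop:qw}
For $\eta\le1/4$, QW satisfies
\[
  \E[R(T)]\le2\err T+\frac{3\err^2T}{\eta}+\frac L\eta+3\eta DT .
\]
\end{prop}

\begin{rem}
The second term in these bounds is the cost of the bias.
The corresponding term in \cite[Proposition 11]{TS} is $2\err T/\eta$.
This difference is what permits the larger tolerances below.
\end{rem}

\section{Main Results}\label{sec:main}
Run the $P$-greedy algorithm on $\aset$ with tolerance $\err=(L/T)^q$, and put
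\[
  \alpha=L^q,\qquad D=D_{q,\alpha}(T),\qquad \eta=\sqrt{L/(DT)}.
\]
APG-EXP3 is EXP3 on the resulting features, with $\pi$ as in Proposition \ref{prop:exp} and $\gamma=\min(1,\eta D)$.
We write APG-QW for QW on the same features.

The case $q=1$ of the first theorem is the theorem of Takemori and Sato, with their algorithm and their parameters.

\begin{thm}\label{thm:exp}
For every $q\ge3/4$ and $T\ge1$, APG-EXP3 satisfies
\[
  \E[R(T)]\le8B\sqrt{T\,D_{q,\alpha}(T)\log|\aset|}.
\]
\end{thm}

The second theorem gives the same guarantee without an exploration distribution.

\begin{thm}\label{thm:qw}
For every $q\ge1/2$ and $T\ge1$, APG-QW satisfies
\[
  \E[R(T)]\le9B\sqrt{T\,D_{q,\alpha}(T)\log|\aset|}.
\]
\end{thm}

\begin{rem}
For $L\le T$, decreasing $q$ cannot increase $D$, so both theorems are strongest at the smallest permitted $q$.
Either algorithm takes $O(|\aset|D^2)$ arithmetic operations per round.
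APG-QW does not have to compute a design beforehand.
\end{rem}

\section{Discussion}
Table \ref{tab:compare} lists what each proof has to construct.

\begin{table}[ht]
\centering\small
\caption{Proofs of regret bounds for adversarial RKHS bandits.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Proof & Exploration & Bounded estimates & Dimension\\
\midrule
\cite{TS} & G-optimal design & needed & $D$ at $q=1$\\
\cite{Iwa} & variance reduction & needed & information gain\\
\cite{ZQSJ} & regularized design & needed & effective dimension\\
Theorem \ref{thm:exp} & G-optimal design & needed & $D$ at $q=3/4$\\
Theorem \ref{thm:qw} & none & not needed & $D$ at $q=1/2$\\
Theorem \ref{thm:ridge} & none & not needed & $D'$ of Appendix \ref{sec:ridge}\\
\bottomrule
\end{tabular}
\end{table}

Our two proofs simplify different things.
The proof of Theorem \ref{thm:exp} keeps the classical outline for EXP3.
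It replaces the decomposition and the six lemmas of \cite{TS} by Lemma \ref{lem:moments} and \eqref{eq:tele}, but it still uses a design.
We do not claim that APG-EXP3 works without one.

The proof of Theorem \ref{thm:qw} shortens the outline itself, at the price of changing the update.
For EXP3 one must control both the average and the maximum of the leverage score.
The average equals $D$ automatically, and the design is there to control the maximum.
For QW only the average matters.
An arm with a large leverage score receives a large term $2u_t$, and this term compensates for the bias and variance of its estimate however large they are.

\section{Conclusion}
The regret bound of Takemori and Sato follows from two moments of the least squares estimate and one telescoping inequality.
Exploration is used only to control the exponential function, and a quadratic update attains the bound without it.

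\appendix
\section*{Appendix}
Appendix \ref{sec:ridge} states an extension that is not needed for the main results.
Appendix \ref{sec:proofs} contains the proofs.

\section{Additional Result for the Ridge Estimator}\label{sec:ridge}
Take $\err=\sqrt{L/T}$ and put
\[
  D'=\min_{1\le m\le D}\Bigl(m+\err^{-2}\max_\aset P_m^2\Bigr).
\]

\begin{thm}\label{thm:ridge}
Run APG-QW with $\eta=\sqrt{L/(D'T)}$ and with $Q(p)+\err^2I$ in place of $Q(p)$ in the definition of $H_p$.
Then $\E[R(T)]\le9B\sqrt{TD'L}$.
\end{thm}

\begin{rem}
Suppose that $L\le T$ and $\max_\aset P_m\le Cm^{-\nu/d}$ for all $m\le D$.
This decay is known for kernels of finite smoothness $\nu$ in the sense of \cite{TS}; see \cite{SH} and \cite[Theorem 6]{TS}.
Taking $m=\min\{D,\lceil(T/L)^{d/(2\nu+d)}\rceil\}$, and using $P_D<\err$ if $m=D$, gives $D'=O((T/L)^{d/(2\nu+d)})$.
The regret is then $O(BT^{(\nu+d)/(2\nu+d)}L^{\nu/(2\nu+d)})$.
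This is the exponent of $T$ obtained for Mat\'ern kernels in \cite{Iwa,ZQSJ}.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:moments}}\label{sec:proof-moments}
Every linear function $\ell(x)=\langle\theta,\wx\rangle$ satisfies
\[
  \E[H_p(x,y)\ell(y)]=\wx^\trn Q(p)^{-1}Q(p)\theta=\ell(x).
\]
Taking $\ell=H_p(x,\cdot)$ gives $\E[H_p(x,y)^2]=h_p(x)$, which bounds the second moment.
Taking $\ell=g$ gives $\E[\phi(x)]-g(x)=\E[H_p(x,y)(f-g)(y)]$, which is at most $\err\sqrt{h_p(x)}$ in absolute value by the Cauchy--Schwarz inequality.
Finally, $p\cdot h_p=\Tr(Q(p)^{-1}Q(p))=D$. \qed

\subsection{Proof of Proposition \ref{prop:exp}}\label{sec:proof-exp}
Let $\pi$ maximize $\det Q$ over all distributions on $\aset$.
The maximum is positive because the feature vectors span $\RR^D$.
Comparing $\pi$ with $(\pi+s\delta_x)/(1+s)$ for $s>0$ gives
\[
  1+s\,h_\pi(x)=\frac{\det(Q(\pi)+s\wx\wx^\trn)}{\det Q(\pi)}\le(1+s)^D .
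\]
Letting $s\to0$ shows that $h_\pi(x)\le D$.

Now take any $\pi$ with $h_\pi\le D$.
From $Q(p_t)\succeq\gamma Q(\pi)$ we get $h_t\le D/\gamma=1/\eta$.
Hence $|z_t(x)|\le\eta\sqrt{h_t(x)h_t(x_t)}\le1$, and so $M_t-1\le z_t+z_t^2$.
By Lemma \ref{lem:moments}, at every arm,
\[
  \E_t[\log M_t]\ge\eta g_t-\err\sqrt\eta,\qquad
  \E_t[M_t-1]\le\eta g_t+\err\sqrt\eta+\eta^2h_t .
\]
Since $(1-\gamma)\,w_t\cdot h_t\le p_t\cdot h_t=D$, taking expectations in \eqref{eq:tele} gives
\[
  \E\sum_{t=1}^T\bigl(g_t(x_*)-w_t\cdot g_t\bigr)\le\frac L\eta+\frac{2\err T}{\sqrt\eta}+\frac{\eta DT}{1-\gamma}.
\]
The claim follows from \eqref{eq:replace}, because $\gamma=\eta D$ and
$g_t(x_*)-p_t\cdot g_t\le2\gamma+(1-\gamma)(g_t(x_*)-w_t\cdot g_t)$. \qed

\subsection{Proof of Proposition \ref{prop:qw}}\label{sec:proof-qw}
Fix a round $t$ and an arm $x$, and write $z,u,g,h$ for the values of $z_t,u_t,g_t,h_t$ at $x$.
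Of these, only $z$ depends on $x_t$.
Put $M_\pm=1\pm z+z^2/2+2u$, so that $M_t(x)=M_+$.
By $(1+a)^2\ge1+2a$,
\begin{equation}\label{eq:product}
  M_+M_-=(1+z^2/2+2u)^2-z^2\ge1+4u .
\end{equation}
Lemma \ref{lem:moments} gives $|\E_t[z]-\eta g|\le\eta\err\sqrt h\le u/2$ and $\E_t[z^2]\le u$. Therefore
\begin{equation}\label{eq:means}
  \E_t[M_\pm]\le1\pm\eta g+3u .
\end{equation}
Using $\log s\ge1-1/s$, then \eqref{eq:product} and \eqref{eq:means}, and finally $\eta g\le1/4$, we obtain
\[
  \E_t[\log M_+]\ge1-\frac{\E_t[M_-]}{1+4u}\ge\frac{\eta g+u}{1+4u}\ge\eta g .
\]
Take expectations in \eqref{eq:tele}, with this bound on the left and \eqref{eq:means} on the right.
Since $p_t=w_t$ and $p_t\cdot u_t=\err^2+\eta^2D$, the result is
\[
  \eta\,\E\sum_{t=1}^T\bigl(g_t(x_*)-p_t\cdot g_t\bigr)\le L+3T(\err^2+\eta^2D).
\]
The claim follows from \eqref{eq:replace}. \qed

\subsection{Proof of Theorems \ref{thm:exp} and \ref{thm:qw}}\label{sec:proof-main}
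By \S\ref{sec:greedy}, the assumptions of \S\ref{sec:miss} hold with $g_t=\Pi_Df_t$.
Put $\rho=\sqrt{TDL}$, so that $\rho=L/\eta=\eta DT$.
If $\eta D>1/4$, then $R(T)\le2T<8\rho$ and there is nothing to prove.
Otherwise both propositions apply, and $L/T=\eta^2D\le1$.

For $q\ge1/2$ we have $\err^2T\le L$ and $\err T\le\rho$.
Proposition \ref{prop:qw} then gives the bound $(2+3+1+3)\rho=9\rho$.
For $q\ge3/4$ we also have $\err T/\sqrt\eta\le D^{1/4}\sqrt{TL}\le\rho$.
Proposition \ref{prop:exp} then gives $(2+2+1+3)\rho=8\rho$.
Undoing the normalization multiplies the regret by $B$. \qed

\subsection{Proof of Theorem \ref{thm:ridge}}
We check that Lemma \ref{lem:moments} holds for the modified kernel when $\|f\|_\hilb\le1$ and $g=\Pi_Df=\sum_i\theta_iN_i$, with its last assertion replaced by $p\cdot h_p\le D'$.
The arguments of \S\ref{sec:proof-qw} and \S\ref{sec:proof-main} then apply with $D'\ge1$ in place of $D$.

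Write $Q=Q(p)$, $v=(Q+\err^2I)^{-1}\wx$ and $\sigma=(v^\trn Qv)^{1/2}$.
Then $\E[H_p(x,y)^2]=\sigma^2$ and $h_p(x)=\sigma^2+\err^2\|v\|_2^2$, which bounds the second moment.
Next,
\[
  \E[\phi(x)]-g(x)=\E[H_p(x,y)(f-g)(y)]-\err^2\langle v,\theta\rangle .
\]
We have $\|f-g\|_\hilb^2+\|\theta\|_2^2=\|f\|_\hilb^2\le1$.
By \eqref{eq:approx} and the Cauchy--Schwarz inequality, the bias is therefore at most
\[
  \err\bigl(\sigma\|f-g\|_\hilb+\err\|v\|_2\|\theta\|_2\bigr)\le\err\sqrt{h_p(x)}
\]
in absolute value.
Finally, $p\cdot h_p=\Tr S$, where $S=Q(Q+\err^2I)^{-1}$ satisfies $S\preceq I$ and $S\preceq\err^{-2}Q$.
Use the first bound for the first $m$ diagonal entries and the second for the others.
Bessel's inequality gives $\sum_{i>m}N_i(x)^2\le P_m(x)^2$, so $\Tr S\le m+\err^{-2}\max_\aset P_m^2$ for every $m\le D$. \qed

\end{document}
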